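\documentclass[10pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\y}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bfseries Oblivious Updates Can Recycle Their Own Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oblivious update brings a stale node of an $(n,k)$ MDS-coded storage system up to date from $k$ helpers that do not know what was edited. For a single-symbol edit and per-node storage $\alpha=2$ this takes $2k$ classical symbols. Dubey showed that $k$ qudits suffice if the helpers are given an entangled state for each update. We determine the cost of a long run of updates when no entanglement is given at all. The nodes have noiseless quantum memories, start in a product state, and communicate only through the one-way downloads; the protocol chooses the helpers. If node $i$ is the stale one in a fraction $p_i>0$ of the updates, the optimal zero-error amortized download is exactly
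\[
k+1+\tfrac12\textstyle\sum_i\max\{(k-1)p_i-1,\,0\}
\]
qudits. This equals $k+1$ precisely when every $p_i$ is at most $1/(k-1)$. In that case an outside supply of one Bell pair per update is necessary and sufficient to reach $k$, whereas an isolated update needs $k/2$ pairs. The protocol uses the idle logical qudits of a $[[k,k-2]]_q$ code to carry entanglement to the stale node, which spends it later as a helper. The converse covers arbitrary states, operations and message dimensions. The results hold for every linear MDS code over an odd prime field $\Fq$ with $\alpha=2$ or $q>\binom{\alpha k}{2}$. Scaled by $\alpha/2$, they also hold for arbitrary edits and even $\alpha$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A storage node that was offline while a file was edited returns with an outdated share. In the \emph{oblivious update} problem of Nakkiran, Shah, and Rashmi~\cite{nsr}, it must obtain the new share from other nodes, none of which has a record of the edit. For an $(n,k)$ MDS code and an edit of one symbol, they proved that each of $k$ helpers has to send two field symbols, and they gave codes for which two are enough.

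Dubey~\cite{dubey}, adapting the repair protocols of Hu, Nomeir, Aytekin, and Ulukus~\cite{hu1,hu2}, reduced the download to one qudit per helper when each node stores $\alpha=2$ symbols. His helpers share a state of a $[[k,k-2]]_q$ CSS code. Each update uses this state up, and its distribution is not charged. The omitted cost is of the same order as the saving. An isolated update with $k$ qudits needs the equivalent of $k/2$ Bell pairs (Corollary~\ref{cor:oneshot}), and an isolated update with no entanglement gains nothing from quantum messages. The trade-off between entanglement and bandwidth is Open Question~2 of~\cite{dubey}.

\textbf{Our contribution.} Updates recur, and a node that is stale now will later be a helper. We show that the downloads themselves can then produce and maintain the entanglement, and we determine the amortized trade-off exactly.

Let $p_i$ be the long-run fraction of updates in which node $i$ is stale. Let an outside source provide entanglement worth $e$ Bell pairs per update; the main case is $e=0$. Write $\bg(p,e)$ for the optimal zero-error average download, in qudits of dimension $q$, when the nodes have noiseless quantum memories and the protocol chooses the $k$ helpers of each update. Section~\ref{sec:problem} gives the full model. With $x_+=\max\{x,0\}$, put
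\begin{equation}\label{eq:sigma}
\sigma(p)=1+\frac12\sum_{i=1}^n\bigl((k-1)p_i-1\bigr)_+ .
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Consider a linear $(n,k)$ MDS code over $\Fq$, with $q$ an odd prime, $2\le k<n$, and per-node storage $\alpha\ge2$. Assume one of the following.
\begin{enumerate}
\item[(a)] Edits change at most one symbol, and $\alpha=2$ or $q>\binom{\alpha k}{2}$. Set $r=2$.
\item[(b)] Edits are arbitrary and $\alpha$ is even. Set $r=\alpha$.
\end{enumerate}
Then the optimal classical download is $rk$ symbols per update. For every $p$ with all $p_i>0$ and every $e\ge0$,
\[
\bg(p,e)=\max\Bigl\{\frac{rk}{2},\ \frac r2\bigl(k+\sigma(p)\bigr)-e\Bigr\}.
\]
\end{theorem}

Call $p$ \emph{balanced} if $0<p_i\le1/(k-1)$ for all $i$. The uniform distribution is an example. For balanced $p$ we have $\sigma(p)=1$, so the download falls by the factor $2k/(k+1)$ with no pre-shared entanglement. In case~(a), doing without pre-shared entanglement costs one qudit per update, however many helpers there are. Since always $\sigma(p)\le k/2$, every positive $p$ saves at least a quarter of the classical download.

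We prove two extensions for arbitrary edits. If $\alpha$ is odd, $\alpha\le k$ and $p$ is uniform, the assisted bandwidth $\lceil\alpha/2\rceil k$ of~\cite{dubey} is reached on average with no outside entanglement (Theorem~\ref{thm:odd}). If $\alpha$ is even, $p$ is balanced and $e=0$, our bandwidth stays optimal even when the stale node and its helpers may exchange messages in any fixed pattern (Theorem~\ref{thm:interactive}).

\textbf{Key insight.} The protocol of~\cite{dubey} reads two syndromes from $k$ qudits and ignores the $k-2$ logical qudits. We let one helper keep entangled partners of these logical qudits. After the update, the stale node shares $k-2$ Bell pairs with that helper. Such an encoded state can be prepared locally from $k-1$ Bell pairs, so the net loss is one pair. The difficulty that remains is to have the recovered pairs in the places where later updates need them. A node stale more often than $1/(k-1)$ collects entanglement faster than it can spend it, and the sum in~\eqref{eq:sigma} measures the resulting waste.

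\textbf{Related work.} Computing sums by superdense coding~\cite{bw} appears in the work of Song and Hayashi~\cite{sh} and was abstracted by Allaix et al.~\cite{nsum}. Yao and Jafar~\cite{yj1} found the capacity of summation for any pattern of entanglement among the senders; with no entanglement it is the classical capacity. They also determined the effect of entanglement held by the receiver in a symmetric setting with erasures~\cite{yj2}. George and Doolittle~\cite{gd} proved that the advantage for two senders needs both entanglement and quantum messages. Gragera Garc\'es and Pira~\cite{ring} halve the online traffic of ring all-reduce using pairs loaded in advance. These works, like~\cite{dubey,hu1,hu2}, treat entanglement as a resource provided beforehand. We know of no earlier result on regenerating it while the role of receiver moves among the senders.

Our local operations are standard. Reading a parity of Bell labels at the cost of one pair is the hashing step of Bennett, DiVincenzo, Smolin, and Wootters~\cite{bdsw}. We also use entanglement swapping~\cite{swap}, deferred Pauli corrections~\cite{knill}, and Harrow's coherent teleportation~\cite{harrow}. Returning entanglement through logical qudits is the idea behind catalytic quantum error correction~\cite{bdh}, and tracking entropies through a protocol goes back to Cleve, van Dam, Nielsen, and Tapp~\cite{cdnt}. What is new here is the self-sustaining download protocol and the matching bound for every positive $p$.

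\textbf{Paper organization.} The model is in Section~\ref{sec:problem} and its classical cost in Section~\ref{sec:classical}. Section~\ref{sec:example} works through a four-node system. Sections~\ref{sec:achievability} and~\ref{sec:converse} prove the two halves of Theorem~\ref{thm:main}. The extensions are in Section~\ref{sec:discussion}, and open questions in Section~\ref{sec:conclusion}.

\section{Problem Formulation}
\label{sec:problem}

Throughout, $q$ is an odd prime and $2\le k<n$. Logarithms and von Neumann entropies $S(\cdot)$ are to base $q$. Multiplying a bandwidth by $\log_2q$ converts it to the bits-equivalent of~\cite{dubey}.

\subsection{Storage Code}

A file is a vector $\m\in\Fq^B$, where $B=\alpha k$ and $\alpha\ge2$. The share of node $i\in[n]$ is $\Gamma_i\m\in\Fq^\alpha$. The code is MDS: the map from the file to any $k$ of its shares is a bijection.

\subsection{Oblivious Update Problem}

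Fix a set $\mathcal E\subseteq\Fq^B$ of permitted edits, with $0\in\mathcal E$. The file changes from $\m$ to $\m'$, where $\m'-\m\in\mathcal E$. A stale node $s$ holds $\Gamma_s\m$ and needs $\Gamma_s\m'$. Each node $i$ in a set $H\not\ni s$ of $k$ helpers holds $\Gamma_i\m'$. One parameter lets us treat several edit sets together.

\begin{definition}[Update rank]
Let $E_s=\Gamma_s\mathcal E$. The code and the edit set have \emph{update rank} $r\ge1$ if, for every node $s$,
\begin{enumerate}
\item[(R1)] some linear map $L_s:\Fq^\alpha\to\Fq^r$ is injective on $E_s$, and
\item[(R2)] the difference set $E_s-E_s$ contains a subspace $V_s$ of dimension $r$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:rank}
Arbitrary edits have update rank $\alpha$. Edits of at most one symbol have update rank $2$ if $\alpha=2$ or $q>\binom B2$.
\end{lemma}

\begin{proof}
For arbitrary edits take $L_s$ to be the identity and $V_s=\Fq^\alpha$. For single-symbol edits, let $V_s$ be spanned by two independent columns of $\Gamma_s$. If $\alpha=2$, take the identity for $L_s$ again. Otherwise, note that every vector of $E_s-E_s$ is a combination of two columns. These vectors lie on at most $B+\binom B2(q-1)\le\binom B2q<q^2$ lines through the origin. A uniformly random linear map to $\Fq^2$ vanishes on a given line with probability $q^{-2}$, so some map vanishes on none of them.
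\end{proof}

From now on we assume that the code and edit set have update rank $r$.

\subsection{Sequential Model}

Updates occur in rounds $t=1,2,\dots$. In round $t$ one node $s_t$ is stale, and the old and new files are any $\m_t,\m_t'$ with $\m_t'-\m_t\in\mathcal E$. Nothing is promised about how the files of different rounds are related: between rounds the file may be edited many times with all nodes online, and these edits are not logged.

Each node has a noiseless quantum memory of finite but unrestricted size. The memories start in a pure product state. A round has three steps.
\begin{itemize}
\item An outside source may distribute a pure state $\psi_t$ among the nodes. It is charged $\eta_t=\frac12\sum_iS(\psi_t^{(i)})$, where $\psi_t^{(i)}$ is the marginal at node $i$. A Bell pair between two nodes is charged $1$.
\item Each node $i$ in a set $H_t\not\ni s_t$ of $k$ helpers applies to its memory a channel that depends on its current share. This yields its new memory and a message of dimension $D_{t,i}$, which goes to $s_t$.
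\item The stale node applies to its memory and the messages an operation that depends on its old share. It must output $\Gamma_{s_t}\m_t'$ with probability one, and it may keep any remaining system.
\end{itemize}
No other classical or quantum message is sent. The \emph{schedule} $s_1,\dots,s_t$ is known to all nodes, just as the identities of the participants are known in a single update. It determines $H_t$, the dimensions $D_{t,i}$ and the state $\psi_t$, and the local operations may depend on it. The download of round $t$ is $C_t=\sum_{i\in H_t}\log D_{t,i}$.

\begin{definition}[Amortized bandwidth]
A schedule has \emph{frequencies} $p$ if, for every $i$, the fraction of rounds $t\le T$ with $s_t=i$ tends to $p_i$. The amortized bandwidth $\bg(p,e)$ is the infimum of the numbers $\gamma$ for which some protocol satisfies, on every schedule with frequencies $p$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}C_t\le\gamma
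\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\eta_t\le e .
\]
\end{definition}

A protocol may thus depend on $p$, but not on the future of the schedule. Our protocols for $e=0$ never use the source.

\subsection{Bell Pairs}

Let $\omega=\exp(2\pi\mathrm i/q)$, $X(x)|a\rangle=|a+x\rangle$ and $Z(z)|a\rangle=\omega^{za}|a\rangle$. The Bell state with \emph{label} $(u,v)\in\Fq^2$ is
\[
|\Phi_{u,v}\rangle=q^{-1/2}\sum_{a\in\Fq}\omega^{va}|a\rangle|a+u\rangle .
\]
These states form an orthonormal basis. We ignore global phases. Applying $X(x)Z(z)$ to the second qudit, or $X(-x)Z(z)$ to the first, adds $(x,z)$ to the label. Exchanging the qudits turns the label into $(-u,v)$.

For an invertible matrix $M$ over $\Fq$, let $U_M|\mathbf a\rangle=|M\mathbf a\rangle$. Several pairs with label vectors $(\mathbf u,\mathbf v)$ have joint state proportional to $\sum_{\mathbf a}\omega^{\mathbf v\cdot\mathbf a}|\mathbf a\rangle|\mathbf a+\mathbf u\rangle$. Applying $U_M$ to the first qudits and also to the second qudits gives Bell pairs again, with labels
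\begin{equation}\label{eq:bilateral}
(M\mathbf u,\ M^{-T}\mathbf v).
\end{equation}
This follows by substituting $\mathbf a'=M\mathbf a$.

\section{Classical Baseline}
\label{sec:classical}

Fix a stale node $s$ and a helper set $H$. By the MDS property, $\Gamma_s=\sum_{i\in H}P_i\Gamma_i$ for unique $\alpha\times\alpha$ matrices $P_i$. Each $P_i$ is invertible. Indeed, if $P_id=0$, the file with share $d$ at $i$ and share zero at the other helpers vanishes on the $k$ nodes $\{s\}\cup H\setminus\{i\}$, so $d=0$.

For $\y=(y_i)_{i\in H}\in V_s^H$, let $\m'(\y)$ be the file with $P_i\Gamma_i\m'(\y)=y_i$ for all $i\in H$. The share of helper $i$ then depends only on $y_i$, and the share of $s$ is $\sum_iy_i$.

\begin{lemma}[Updates and sums]\label{lem:sum}
\leavevmode
\begin{enumerate}
\item[(a)] To perform an update, it suffices to give $s$ the sum of the vectors $L_sP_i\Gamma_i\m'\in\Fq^r$, $i\in H$.
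\item[(b)] Fix a correct protocol, a schedule, and the files of all earlier rounds. Let $\rho_\y$ be the joint state of the stale node's memory and the messages, before decoding, when the new file is $\m'(\y)$. If $\sum_iy_i\ne\sum_i\tilde y_i$, then $\rho_\y$ and $\rho_{\tilde\y}$ have orthogonal supports.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sum is $L_s\Gamma_s\m'$. The stale node subtracts $L_s\Gamma_s\m$ and recovers $\Gamma_s(\m'-\m)$ by (R1).

(b) The state $\rho_\y$ does not depend on the old file. By (R2) there are edits $\mathbf d,\tilde{\mathbf d}\in\mathcal E$ with $\sum_iy_i-\sum_i\tilde y_i=\Gamma_s\mathbf d-\Gamma_s\tilde{\mathbf d}$. The old files $\m'(\y)-\mathbf d$ and $\m'(\tilde\y)-\tilde{\mathbf d}$ have the same share at $s$. The decoder for that share must give different outputs on the two states, each with certainty.
\end{proof}

\begin{theorem}[Classical cost, following~\cite{nsr}]\label{thm:classical}
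A classical protocol downloads at least $rk$ symbols in every round, and $rk$ symbols suffice.
\end{theorem}

\begin{proof}
The helpers can send the vectors of Lemma~\ref{lem:sum}(a). For the lower bound, fix any random choices and vary one $y_i$ over $V_s$. Only the message of helper $i$ changes, so by Lemma~\ref{lem:sum}(b) it takes $q^r$ values.
\end{proof}

\begin{remark}[The case $\alpha>2$]
In~\cite{dubey}, the classical and quantum lower bounds $\alpha k$ and $\alpha k/2$ are stated for single-symbol edits. The argument lets the new share take all $q^\alpha$ values while the old share is fixed, so it applies to arbitrary edits. For single-symbol edits, the codes of~\cite{nsr} already need only $2k$ symbols for every $\alpha$. When $\alpha>2$ we therefore compare with~\cite{dubey} under arbitrary edits, which its protocol supports.
\end{remark}

\section{Illustrative Example: $(n,k)=(4,3)$}
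\label{sec:example}

\subsection{Setup}

Take $\alpha=2$ and number the nodes modulo $4$. Let node $t$ be stale in round $t$. At the start of that round, node $c=t-1$ is the \emph{hub}, and nodes $t-2$ and $t-3$ are \emph{leaves} $1$ and $2$. The hub shares one Bell pair with each leaf and holds the first qudit of both. Suppose for now that both labels are zero. By Lemma~\ref{lem:sum}(a), the task is to deliver the sum of three vectors $(x_j,z_j)$, $j\in\{1,2,c\}$. Let
\[
M=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
M^{-T}=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.
\]

\subsection{Protocol}

\begin{enumerate}
\item \textbf{Encode:} Leaf 1 applies $X(x_1)Z(z_1/2)$ and leaf 2 applies $X(x_2)Z(-z_2)$. The hub applies $U_M$ to its two qudits, and then $X(-x_c)Z(z_c)$ to the first.
\item \textbf{Transmit:} The leaves send their qudits. The hub sends its first qudit and keeps the second. Leaf 1 also prepares a new Bell pair and sends one half.
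\item \textbf{Transform:} Node $t$ applies $U_M$ to the two encoded leaf qudits. By~\eqref{eq:bilateral}, the two old pairs now have labels
\[
(x_1+x_2+x_c,\ z_1+z_2+z_c)\qquad\text{and}\qquad(x_1+2x_2,\ -z_1/2-z_2).
\]
\item \textbf{Update:} Node $t$ holds both qudits of the first pair and measures its label.
\end{enumerate}

\subsection{Properties}

Node $t$ now shares one pair with node $t-1$ and one with node $t-2$. This is the arrangement that round $t+1$ requires. The surviving pair has a label that no node knows, but the label is a sum of terms known to the two leaves. Both take part in the next round, and each can cancel its own term there, as Lemma~\ref{lem:step} shows.

The first two pairs can be sent during one classical round. Every later update costs four qudits, against six classical symbols, and the whole system stores only two Bell pairs between rounds.

\section{General Achievability}
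\label{sec:achievability}

\begin{theorem}[Achievability]\label{thm:ach}
If the update rank $r$ is even and all $p_i>0$, then
\[
\bg(p,e)\le\frac{rk}2+\Bigl(\frac r2\,\sigma(p)-e\Bigr)_+ .
\]
\end{theorem}

Correcting a label by classical messages would add to the download, so we keep labels in shared form. Let $G$ be a set of $k+1$ nodes. A \emph{$G$-pair} is a Bell pair held by two nodes of $G$, whose label is a sum of $k+1$ \emph{parts}, one recorded by each node of $G$. If labels undergo a known linear map, every node applies that map to its own parts. In particular, the order of the two qudits does not matter. A new pair with label zero is a $G$-pair for any $G$ containing its holders. The stored $G$-pairs between nodes $a$ and $b$ form the \emph{pool} $(G,\{a,b\})$.

The construction rests on three lemmas.

\begin{lemma}[Recycling step]\label{lem:step}
Let $G=H\cup\{s\}$. Suppose a hub $c\in H$ shares one $G$-pair with each of the other $k-1$ helpers, and each helper $j$ holds a vector $y_j\in\Fq^2$. With one qudit from each helper, node $s$ can learn $\sum_{j\in H}y_j$. The $k-1$ pairs are replaced by $k-2$ $G$-pairs between $c$ and $s$.
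\end{lemma}

\begin{proof}
Number the leaves $H\setminus\{c\}$ as $1,\dots,k-1$.

\textbf{The matrix.} Choose $\mathbf h\in\Fq^{k-1}$ with nonzero entries summing to $1$. For instance, start with $(1)$ if $k$ is even and with $(2,-1)$ if $k$ is odd, and append copies of $(1,-1)$. Let the first row of $M$ be all ones, and let the other rows be a basis of $\mathbf h^\perp$. The first row is not in $\mathbf h^\perp$, so $M$ is invertible. Also $M\mathbf h=(1,0,\dots,0)^T$, so $\mathbf h$ is the first column of $M^{-1}$. Hence~\eqref{eq:bilateral} gives the first pair the label
\[
\lambda(\mathbf u,\mathbf v)=\Bigl(\sum_iu_i,\ \sum_ih_iv_i\Bigr).
\]

\textbf{Encoding.} Write the $i$-th pair as $\mathsf A_i\mathsf B_i$, with $\mathsf A_i$ at the hub and $\mathsf B_i$ at leaf $i$. Each node $j\in G$ applies $\lambda$ to its parts of the $k-1$ labels and obtains $\lambda_j\in\Fq^2$. Each helper sets $(x_j,z_j)=y_j-\lambda_j$. Leaf $i$ applies $X(x_i)Z(z_i/h_i)$ to $\mathsf B_i$ and sends it. The hub applies $U_M$ to $\mathsf A_1\cdots\mathsf A_{k-1}$, applies $X(-x_c)Z(z_c)$ to $\mathsf A_1$, and sends $\mathsf A_1$.

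\textbf{Decoding.} Node $s$ applies $U_M$ to $\mathsf B_1\cdots\mathsf B_{k-1}$. The state is now a product of $k-1$ Bell pairs, and $\mathsf A_1\mathsf B_1$ has label
\[
\sum_{j\in G}\lambda_j+\sum_{j\in H}(x_j,z_j)=\lambda_s+\sum_{j\in H}y_j .
\]
Node $s$ measures this label and subtracts $\lambda_s$.

\textbf{The remaining pairs.} For $i\ge2$, the hub holds $\mathsf A_i$ and $s$ holds $\mathsf B_i$. Let each leaf $i$ add its shift $(x_i,z_i/h_i)$ to its part of the $i$-th label. Then let all nodes of $G$ apply~\eqref{eq:bilateral} to their parts. For the pairs $2,\dots,k-1$, the new parts sum to the new labels.
\end{proof}

\begin{lemma}[Swap]\label{lem:swap}
Let $j,c,c'\in G$ be distinct. Without communication, a $G$-pair between $c$ and $j$ and a $G$-pair between $j$ and $c'$ can be replaced by a $G$-pair between $c$ and $c'$.
\end{lemma}

\begin{proof}
Let the labels be $(u,v)$ and $(u',v')$, with the qudits ordered $c,j,j,c'$. Node $j$ measures its two qudits in the Bell basis. On outcome $(u'',v'')$, the outer qudits are left in the Bell state with label $(u+u'+u'',\,v+v'-v'')$. Every node of $G$ adds its two parts, and $j$ also adds $(u'',-v'')$.
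\end{proof}

A \emph{service} for node $s$ is a procedure that performs one update of $s$, with $\lceil r/2\rceil$ qudits from each helper. It withdraws fixed numbers of pairs from the pools when it starts and deposits fixed numbers when it ends. For Section~\ref{sec:odd} we also allow a service to span two updates of $s$, at the same cost per update.

A \emph{plan} assigns rates, in executions per round, to finitely many services and swaps, so that the updates of each node $s$ are served at total rate $p_s$. Let $\nu_P$ be the net rate at which the plan adds pairs to pool $P$. The \emph{deficit} of the plan is $\delta=\sum_P(-\nu_P)_+$.

\begin{lemma}[Running a plan]\label{lem:plan}
If all $p_i>0$ and some plan has deficit $\delta$, then $\bg(p,e)\le k\lceil r/2\rceil+(\delta-e)_+$. The protocols send only whole qudits.
\end{lemma}

\begin{proof}
Choose $\theta\in[0,1]$ with $\theta\delta=\min\{e,\delta\}$. Let the source feed each pool $P$ with Bell pairs at rate $\theta(-\nu_P)_+$. The resulting net rates $\nu'_P$ satisfy $\sum_P(-\nu'_P)_+=(\delta-e)_+$. Fix $\varepsilon>0$.

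\emph{Refill rounds.} The $\ell$-th round in which $s$ is stale is a \emph{refill round} if $\ell$ is a perfect square. The helper sets of these rounds cycle through all $k$-subsets of $[n]\setminus\{s\}$. In a refill round $t$ the update is done classically. In addition, each helper $i$ sends halves of new Bell pairs until every pool between $i$ and $s$ holds at least $\lceil\varepsilon t\rceil$ pairs.

\emph{Other rounds.} For each $s$, fix an infinite sequence of its services whose limiting proportions are those of the plan. Run through this sequence in the other rounds in which $s$ is stale. Perform swaps and source deliveries at evenly spaced times, at their assigned rates. If a service or swap lacks its input pairs, cancel it, and do the affected updates classically. Every update is therefore correct.

\emph{Cancellations stop.} Since $p_s>0$, the $j$-th refill round of $s$ occurs at time $(1+o(1))j^2/p_s$. So at time $t$ each pool was last replenished, if necessary, at time $t-o(t)$, and it then held at least $\varepsilon t-o(t)$ pairs. A bounded number of pairs is withdrawn per round, so it still holds at least $\varepsilon t-o(t)$. Hence there are only finitely many cancellations.

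\emph{Cost.} Let $F_P(t)$ count the pairs added to $P$ in refill rounds up to time $t$. The pool holds $F_P(t)+\nu'_Pt+o(t)$ pairs at time $t$. Let $\tau\le T$ be the last time at which $F_P$ increased. The pool then held exactly $\lceil\varepsilon\tau\rceil$ pairs, so
\[
F_P(T)=F_P(\tau)\le\bigl(\varepsilon+(-\nu'_P)_+\bigr)T+o(T).
\]
Each of these pairs costs one qudit. Only $O(\sqrt T)$ of the first $T$ updates are classical, and each of the others costs $k\lceil r/2\rceil$. Sum over the finitely many pools and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
We give a plan with deficit at most $\sigma(p)$ for $r=2$. For larger even $r$, let each service run $r/2$ copies of the recycling step and multiply the swap rates by $r/2$. This multiplies the deficit by $r/2$, and Lemmas~\ref{lem:sum}(a) and~\ref{lem:plan} then give the theorem.

\textbf{Integer patterns.} Cut $[0,k-1)$ into consecutive half-open intervals of lengths $(k-1)p_i$. Take $\xi$ uniform in $[0,1)$, and let $\mu_i$ count the points of $\xi+\mathbb Z$ in the $i$-th interval. Then $\sum_i\mu_i=k-1$ and $\E\mu_i=(k-1)p_i$. Each $\mu_i$ is the floor or the ceiling of its mean. The function $(x-1)_+$ is affine between consecutive integers, so
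\begin{equation}\label{eq:rounding}
\E\sum_i(\mu_i-1)_+=\sum_i\bigl((k-1)p_i-1\bigr)_+ .
\end{equation}

\textbf{A plan for one pattern.} Fix $\mu$ and let $J$ be its support. Choose a set $G\supset J$ of $k+1$ nodes, and put $O=G\setminus J$. Its size is
\[
w=k+1-|J|=2+\sum_{j\in J}(\mu_j-1)\ \ge\ 2 .
\]
For each $j\in J$ and $c\in O$, run the recycling step with stale node $j$, helpers $G\setminus\{j\}$ and hub $c$, at rate $\mu_j/((k-1)w)$. This serves node $j$ at rate $\mu_j/(k-1)$. All pairs below are $G$-pairs.

The pool between $c\in O$ and $j\in J$ changes only when $c$ is the hub. It then gains $k-2$ pairs if $j$ is stale, and loses one otherwise. Its net rate is
\[
\frac1w\left[(k-2)\frac{\mu_j}{k-1}-\Bigl(1-\frac{\mu_j}{k-1}\Bigr)\right]=\frac{\mu_j-1}{w}\ \ge\ 0 .
\]
The pool between two nodes of $O$ loses a pair whenever either is the hub, which happens at rate $2/w$. Pools inside $J$ are not used.

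\textbf{Returning the surplus.} For every $j\in J$ and every two-element set $\{c,c'\}\subseteq O$, perform the swap of Lemma~\ref{lem:swap} at rate $(\mu_j-1)/(w(w-1))$. Each pool between $O$ and $J$ feeds $w-1$ of these swaps, so its net rate becomes zero. Each pool inside $O$ now has net rate
\[
-\frac2w+\frac{w-2}{w(w-1)}=-\frac1{w-1}.
\]
There are $\binom w2$ such pools, so the deficit is $w/2=1+\frac12\sum_i(\mu_i-1)_+$.

\textbf{Averaging.} Average these plans over the finitely many values of $\mu$. Node $i$ is then served at rate $\E\mu_i/(k-1)=p_i$. The deficit is a convex function of the rates, so by~\eqref{eq:rounding} it is at most $\sigma(p)$.
\end{proof}

To cope with irregular schedules, Lemma~\ref{lem:plan} uses growing memories and occasional large messages. Neither is needed when $k+1$ nodes take turns.

\begin{corollary}[Cyclic schedule]\label{cor:cyclic}
Let $r=2$ and $n=k+1$, and let the nodes be stale in cyclic order. With no outside entanglement, every round after the first $n$ can be done with exactly $k+1$ qudits. Each node stores at most $4k(k-1)$ qudits between rounds.
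\end{corollary}

\begin{proof}
Do the first $n$ updates classically, and use them to put $2(k-1)$ pairs in each pool. Afterwards, run one recycling step per round, and let the hub also send half of a new pair. Rotate the hubs so that each ordered choice of stale node and hub occurs once in every period of $nk$ rounds. In one period, the pool between $a$ and $b$ gains $k-1$ pairs twice. It loses one pair in each of the $2(k-1)$ rounds in which one of $a,b$ is the hub and neither is stale. So it never lacks a pair, holds at most $4(k-1)$, and ends the period as it began. Each node belongs to $k$ pools.
\end{proof}

\section{Converse}
\label{sec:converse}

The lower bound holds for every finite schedule, even one known in advance, and for $r$ of either parity.

\begin{theorem}[Converse]\label{thm:converse}
Suppose the update rank is $r$. Every correct protocol has $\log D_{t,i}\ge r/2$ for all $t$ and $i\in H_t$. If $\hat p_i$ is the fraction of the first $T$ rounds in which node $i$ is stale, then
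\[
\frac1T\sum_{t\le T}(C_t+\eta_t)\ \ge\ \frac r2\bigl(k+\sigma(\hat p)\bigr).
\]
\end{theorem}

\begin{proof}
Replace every local operation by an isometry whose environment stays, untouched, at the node that applied it. This changes neither the messages nor the outputs. For fixed files, the joint state of the nodes is now always pure.

We will use one standard fact. Suppose $\rho_1,\dots,\rho_N$ are states of $\mathsf{QK}$ with orthogonal supports and a common marginal $\kappa$ on $\mathsf K$. Their uniform mixture has entropy $\log N+\frac1N\sum_jS(\rho_j)$. Subadditivity therefore gives
\begin{equation}\label{eq:fact}
\frac1N\sum_jS(\rho_j)\ \le\ S(\kappa)+\log\dim\mathsf Q-\log N .
\end{equation}

Consider one round, with the files of earlier rounds fixed, and drop the index $t$. Let $S_i$ be the entropy of node $i$ after the source has acted, and $S'_i$ its entropy at the end of the round. Let $\mathsf Q_i$ be the message of helper $i$, and put $b_i=\log D_i$. Choose $\y$ uniformly in $V_s^H$, and take both the old and the new file to be $\m'(\y)$. Nodes outside $H\cup\{s\}$ have $S'_i=S_i$.

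\textbf{Step 1: What a helper must spend.}
Fix $i\in H$ and all $y_j$ with $j\ne i$. Consider the moment after encoding and before decoding. Let $\mathsf K$ consist of everything except $\mathsf Q_i$ and the systems that node $i$ keeps. The state of $\mathsf K$ is an isometric image of the earlier state of the other nodes. So it does not depend on $y_i$, and by purity its entropy is $S_i$.

The system $\mathsf Q_i\mathsf K$ includes the stale node's memory and all messages. By Lemma~\ref{lem:sum}(b), its $q^r$ states, one for each $y_i$, have orthogonal supports. By purity, each has entropy equal to the corresponding $S'_i$. Applying~\eqref{eq:fact} and averaging over the other $y_j$ gives
\begin{equation}\label{eq:helper}
\E S'_i\le S_i+b_i-r\qquad(i\in H).
\end{equation}
For fixed $\y$ the helper's encoding is an isometry, so subadditivity also gives $S_i\le S'_i+b_i$. Together these inequalities yield $b_i\ge r/2$. In particular $C\ge rk/2$.

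\textbf{Step 2: What the stale node can gain.}
Let $\rho_\y$ be the state of the stale node together with the messages. Decoding is an isometry, so $S'_s=S(\rho_\y)$. For $z\in V_s$, let $\bar\rho_z$ be the average of $\rho_\y$ over all $\y$ with sum $z$. These $q^r$ states have orthogonal supports by Lemma~\ref{lem:sum}(b). The helpers do not act on the stale node, so the states have a common marginal there, of entropy $S_s$. Concavity of the entropy and~\eqref{eq:fact} give
\begin{equation}\label{eq:stale}
\E S'_s\le q^{-r}\sum_zS(\bar\rho_z)\le S_s+C-r .
\end{equation}

\textbf{Step 3: A potential that omits the often-stale nodes.}
Let $F=\{i:(k-1)\hat p_i>1\}$ and $\Lambda=\sum_{i\notin F}S_i$. Define $\Lambda'$ in the same way from the $S'_i$. Since $b_i\ge r/2$,
\[
\sum_{i\in H\setminus F}(b_i-r)\ \le\ C-rk+\frac r2|H\cap F| .
\]
If $s\notin F$, then~\eqref{eq:helper} and~\eqref{eq:stale} give
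\[
\E\Lambda'-\Lambda\le2C-r(k+1)+\frac r2|F| .
\]
If $s\in F$, the stale node is not counted and $|H\cap F|\le|F|-1$. Adding $C-rk/2\ge0$ gives
\[
\E\Lambda'-\Lambda\le C-rk+\frac r2(|F|-1)\le2C-r(k+1)+\frac r2|F|-\frac r2(k-1).
\]
In both cases, some value of $\y$ satisfies
\begin{equation}\label{eq:drift}
\Lambda'-\Lambda\le2C-r(k+1)-\frac r2\bigl((k-1)\mathbf 1_{s\in F}-|F|\bigr).
\end{equation}

\textbf{Step 4: Summing over rounds.}
Choose such a value of $\y$ in each round in turn. The potential starts at zero and is never negative. The source raises it by at most $2\eta_t$ in round $t$. Summing~\eqref{eq:drift} gives
\[
0\le2\sum_{t\le T}(C_t+\eta_t)-r(k+1)T-\frac{rT}2\sum_{i\in F}\bigl((k-1)\hat p_i-1\bigr).
\]
Divide by $2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:rank} gives the update rank, and Theorem~\ref{thm:classical} the classical cost. Theorem~\ref{thm:ach} is the upper bound on $\bg(p,e)$. The lower bound follows from Theorem~\ref{thm:converse} as $T\to\infty$, because $\sigma$ is continuous.
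\end{proof}

\begin{corollary}[An isolated update]\label{cor:oneshot}
A single update with download $rk/2$ needs entanglement $\eta_1\ge rk/4$. A single update with no entanglement needs download $rk$.
\end{corollary}

\begin{proof}
For $T=1$, the distribution $\hat p$ is a point mass and $\sigma(\hat p)=k/2$. This gives the first claim. With no entanglement $S_i=0$, so~\eqref{eq:helper} forces $b_i\ge r$.
\end{proof}

\begin{remark}[Nodes that are never stale]
The hypothesis $p_i>0$ cannot simply be dropped. Suppose the same node $s$ is stale in every round and there is no source. Using~\eqref{eq:helper} with the potential $\sum_{i\ne s}S_i$ gives $\sum_{t\le T}C_t\ge rkT$, which is the classical cost.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Mechanism: Entanglement Moves to the Stale Node}

Take $r=2$. The $k$ qudits sent in Lemma~\ref{lem:step} lie in a joint eigenspace of
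\[
Z(-1)_{\mathsf A_1}\otimes\bigotimes_iZ(1)_{\mathsf B_i}
\qquad\text{and}\qquad
X(1)_{\mathsf A_1}\otimes\bigotimes_iX(h_i)_{\mathsf B_i}.
\]
These are the checks of a $[[k,k-2]]_q$ CSS code of the kind used in~\cite{dubey}. The difference is that its logical qudits are now maximally entangled with qudits that the hub keeps.

In this step each helper's entropy falls by $1$ and the stale node's rises by $k-2$, so~\eqref{eq:helper} and~\eqref{eq:stale} both hold with equality. Node $i$ thus gains entropy at rate $(k-2)p_i$. It can spend it as a helper at rate at most $1-p_i$. The two rates meet at $p_i=1/(k-1)$, the threshold in~\eqref{eq:sigma}.

\subsection{Comparison with Interactive Protocols}

If messages could travel in all directions, the total $k+1$ would be easy to reach. The stale node would prepare a Bell pair and pass one half through the helpers in turn, each applying a Pauli operator, and the last helper would return it. This needs an upload, links between helpers, and $k+1$ successive transmissions. Our protocol reaches the same total, for balanced $p$, with simultaneous downloads alone. For arbitrary edits, the extra links cannot lower it.

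\begin{theorem}[Arbitrary message patterns]\label{thm:interactive}
Let edits be arbitrary. In each round, allow any sequence of quantum messages between nodes, with pattern and dimensions independent of the data. Only the stale node and its $k$ helpers use their shares, but other nodes may relay. If $C_t$ is the total log-dimension of the messages of round $t$, then every correct protocol satisfies
\[
\frac1T\sum_{t\le T}(C_t+\eta_t)\ge\frac{\alpha(k+1)}2 .
\]
\end{theorem}

\begin{proof}
Purify as in Theorem~\ref{thm:converse} and consider one round. Take the old file to be zero and the new file to be $\m'(\y)$, with $\y$ uniform in $(\Fq^\alpha)^H$. Let $c_i$ be the total log-dimension of the messages entering or leaving node $i$, so that $\sum_ic_i=2C$. By subadditivity and the Araki--Lieb inequality, adding or removing a system changes an entropy by at most its log-dimension. In particular $S'_i\le S_i+c_i$ for every node.

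For a helper $i$, fix the other $y_j$ and average over $y_i$. The operations of the other nodes do not depend on $y_i$. So the entropy of their averaged joint state starts at $S_i$ and ends at most at $S_i+c_i$. Their final states for different $y_i$ are orthogonal, because $s$ holds the output. By purity, $\E S'_i\le S_i+c_i-\alpha$.

The operations of $s$ do not depend on $\y$. So its state, averaged over $\y$, ends with entropy at most $S_s+c_s$. Orthogonality and concavity, as in Step~2, give $\E S'_s\le S_s+c_s-\alpha$.

Hence for some $\y$ the sum of all node entropies rises by at most $2C-\alpha(k+1)$. Sum over rounds as in Step~4.
\end{proof}

\subsection{Scope and Extensions}
\label{sec:odd}

For odd $r$, sending whole qudits forces $\lceil r/2\rceil$ per helper, which leaves half a qudit spare. Over two updates, the spare halves can create new Bell pairs.

\begin{theorem}[Odd update rank]\label{thm:odd}
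Let $r$ be odd and let $p$ be uniform. Among protocols in which every $D_{t,i}$ is a power of $q$, the optimal amortized bandwidth with supply rate $e$ is
\[
\max\Bigl\{k\lceil r/2\rceil,\ \frac{r(k+1)}2-e\Bigr\}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:converse}, since $\sigma(p)=1$ and each $\log D_{t,i}$ is an integer.

\textbf{Step 1: Splitting the recycling step.}
We spread Lemma~\ref{lem:step} over two updates with the same stale node, helpers and hub. The first coordinate of each $y_j$ belongs to the first update and the second coordinate to the second. Each of the $k$ qudits of that lemma is moved by coherent teleportation~\cite{harrow}, as follows.

In the first update the hub applies $U_M$. Each helper applies its $X$ operator, which depends only on the first coordinate. It then applies $|a\rangle\mapsto|a\rangle|a\rangle$ to the qudit it would have sent, and sends the copy. Node $s$ measures the sum of the leaves' copies minus the hub's copy, and nothing else. This quantity has a definite value, the first coordinate of $\lambda_s+\sum_jy_j$. So $s$ learns the first sum, and the state is not disturbed. All these qudits are set aside until the second update.

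In the second update each helper applies its $Z$ operator to the qudit it kept. It then applies the isometry
\[
|a\rangle\mapsto q^{-1/2}\sum_b\omega^{ab}|b\rangle|b\rangle
\]
to that qudit and sends one of the two outputs. Node $s$ now holds $|a\rangle$ and $|b\rangle$ from this helper, and applies the phase $\omega^{-ab}$. The two $b$-registers factor out as a Bell pair with label zero. The first copies are left in the state in which Lemma~\ref{lem:step} would have delivered its $k$ qudits. Node $s$ completes that lemma and learns the second sum.

The split step thus uses one qudit per helper in each of the two updates. It withdraws $k-1$ pairs and deposits $(k-2)+k$.

\textbf{Step 2: The plan.}
Let a service span two updates of the same node. In each, $(r-1)/2$ ordinary recycling steps sum the first $r-1$ coordinates. One split step sums the last coordinate of both updates. The service withdraws $r(k-1)$ pairs and deposits $r(k-2)+k$, a net gain of $(k-r)/2$ per round.

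Give the same rate to every choice of stale node, helper set and hub. This plan is invariant under permutations of the nodes, and these act transitively on the pools. So all pools have the same net rate, and the deficit is $(r-k)_+/2$. Lemma~\ref{lem:plan} gives the upper bound
\[
\frac{k(r+1)}2+\Bigl(\frac{r-k}2-e\Bigr)_+ ,
\]
which equals the stated maximum.
\end{proof}

\begin{corollary}[Odd storage]
Let edits be arbitrary, $\alpha$ odd, and $p$ uniform. If $\alpha\le k$, the optimal amortized bandwidth of whole-qudit protocols is $\lceil\alpha/2\rceil k$, with or without outside entanglement. If $\alpha\ge k$, then $\bg(p,0)=\alpha(k+1)/2$, and restricting to whole qudits loses nothing.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:odd} with $r=\alpha$. For the last claim, Theorem~\ref{thm:converse} gives the same lower bound for messages of any dimension.
\end{proof}

\section{Conclusion}
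\label{sec:conclusion}

For linear MDS codes over odd prime fields with even update rank, we have found the exact amortized trade-off between download and outside entanglement, assuming noiseless memories and positive staleness frequencies. With update rank two and balanced frequencies, nodes that start unentangled need $k+1$ qudits per update. Classical nodes need $2k$ symbols, and unlimited entanglement saves only one more qudit.

Several questions remain. (1)~What is the bandwidth when $n>k+1$ and the helper sets are imposed on the protocol? Our converse still applies, but our plans choose the helpers. (2)~How does the answer change when stored pairs decay between updates? (3)~How much quantum memory is needed to approach $k+1$? Corollary~\ref{cor:cyclic} uses $O(k^2)$ qudits per node. (4)~How much of the saving survives in node repair, where the receiving node has lost its memory, including its parts of the labels?

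\begin{thebibliography}{99}

\bibitem{dubey}
S.~Dubey, ``Quantum entanglement halves the oblivious update bandwidth,'' arXiv:2605.19248, 2026.

\bibitem{nsr}
P.~Nakkiran, N.~B. Shah, and K.~V. Rashmi, ``Fundamental limits on communication for oblivious updates in storage networks,'' in \emph{Proc. IEEE GLOBECOM}, 2014. arXiv:1409.1666.

\bibitem{hu1}
L.~Hu, M.~Nomeir, A.~Aytekin, and S.~Ulukus, ``Breaking the storage-bandwidth tradeoff in distributed storage with quantum entanglement,'' arXiv:2601.10676, 2026.

\bibitem{hu2}
L.~Hu, M.~Nomeir, A.~Aytekin, and S.~Ulukus, ``Simultaneously minimizing storage and bandwidth under exact repair with quantum entanglement,'' arXiv:2605.12455, 2026.

\bibitem{bw}
C.~H. Bennett and S.~J. Wiesner, ``Communication via one- and two-particle operators on Einstein--Podolsky--Rosen states,'' \emph{Phys. Rev. Lett.}, vol.~69, p.~2881, 1992.

\bibitem{sh}
S.~Song and M.~Hayashi, ``Capacity of quantum private information retrieval with multiple servers,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~1, 2021.

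\bibitem{nsum}
M.~Allaix, Y.~Lu, Y.~Yao, T.~Pllaha, C.~Hollanti, and S.~A. Jafar, ``$N$-sum box: An abstraction for linear computation over many-to-one quantum networks,'' arXiv:2304.07561, 2023.

\bibitem{yj1}
Y.~Yao and S.~A. Jafar, ``The capacity of classical summation over a quantum MAC with arbitrarily distributed inputs and entanglements,'' arXiv:2305.03122, 2023.

\bibitem{yj2}
Y.~Yao and S.~A. Jafar, ``Capacity of summation over a symmetric quantum erasure MAC with partially replicated inputs,'' arXiv:2311.08386, 2023.

\bibitem{gd}
I.~George and B.~Doolittle, ``Communication advantages from quantum dense network coding,'' arXiv:2607.08133, 2026.

\bibitem{ring}
M.~Gragera Garc\'es and L.~Pira, ``Quantum ring all-reduce: Communication and privacy advantages for distributed learning,'' arXiv:2606.20344, 2026.

\bibitem{bdsw}
C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters, ``Mixed-state entanglement and quantum error correction,'' \emph{Phys. Rev. A}, vol.~54, p.~3824, 1996.

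\bibitem{swap}
M.~\.Zukowski, A.~Zeilinger, M.~A. Horne, and A.~K. Ekert, ``\,`Event-ready-detectors' Bell experiment via entanglement swapping,'' \emph{Phys. Rev. Lett.}, vol.~71, p.~4287, 1993.

\bibitem{knill}
E.~Knill, ``Quantum computing with realistically noisy devices,'' \emph{Nature}, vol.~434, pp.~39--44, 2005.

\bibitem{harrow}
A.~W. Harrow, ``Coherent communication of classical messages,'' \emph{Phys. Rev. Lett.}, vol.~92, 097902, 2004.

\bibitem{bdh}
T.~A. Brun, I.~Devetak, and M.-H. Hsieh, ``Catalytic quantum error correction,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014.

\bibitem{cdnt}
R.~Cleve, W.~van Dam, M.~Nielsen, and A.~Tapp, ``Quantum entanglement and the communication complexity of the inner product function,'' arXiv:quant-ph/9708019, 1997.

\end{thebibliography}

\end{document}
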